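# Existence of Solutions to the Risk-Sensitive Dynamic Programming Equation for Almost Every Risk Factor under Norm-Like Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study risk-averse average cost control of Markov processes with nonnegative cost, under compactness and setwise continuity conditions and with no stability assumption. For a denumerable state space and a norm-like cost, we prove that the dynamic programming equation has a (possibly extended) solution for every risk factor with finite optimal cost, outside a set that is Lebesgue null and meager. On a Borel state space the same is true on an absorbing set, provided the transition laws are uniformly countably additive on the sublevel sets of the cost. If the model is also dominated and irreducible, the solution is global, is unique up to normalization among functions bounded below, and identifies the optimal stationary policies. For costs that are only near-monotone we bound the logarithmic measure of the exceptional set. Examples show that both descriptions of this set are sharp.

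**Key Words.** Risk-sensitive stochastic control, Dynamic programming equation, Near-monotone cost, Dynamic games, Vanishing discount.

**AMS Classification.** 90C40 (93E20).

## 1. Introduction

This paper deals with the dynamic programming equation (DPE) for risk-sensitive average cost problems in which the cost penalizes large states but the dynamics satisfy no stability condition. Hernández-Hernández and Marcus [HM2] treated such problems on a denumerable state space through a discounted game with a relative entropy penalty. They obtained a dynamic programming inequality (DPI). Later work without stability conditions also arrives at an inequality: see [BM2] and [BP] for irreducible denumerable models, and [J], [CS] for Borel state spaces. The equation has been obtained under strong recurrence or mixing conditions [HM1], [DS], or under a Lyapunov condition that dominates the cost for all policies [BP], [CW]. A survey is given in [BB]. The inequality can be strict [C], so the gap is real. It also matters, since uniqueness of the relative value function and the description of all optimal stationary policies rest on the equation.

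We show that the gap is confined to a small set of risk factors. Let $\theta>0$ be the risk factor, let $\rho(\theta)$ be the optimal average cost minimized over initial states, and let $c_\infty$ be the level of the cost at infinity, defined in Section 2. Among the $\theta$ with $\rho(\theta)<c_\infty$ we single out an exceptional set $\mathcal E$. Under the usual compactness and setwise continuity conditions we prove that

$$\int_{\mathcal E\cap[\theta_1,\theta_2]}\frac{d\theta}{\theta}\le\log\frac{c_\infty-\rho(\theta_1)}{c_\infty-\rho(\theta_2)}$$

when $c_\infty<\infty$. When $c_\infty=\infty$, the set $\mathcal E$ is covered by countably many compact null sets. Outside $\mathcal E$, every solution of the DPI that is bounded below satisfies the DPE on an absorbing set. Under the hypotheses of [HM2] there is then a possibly extended solution of the DPE on the whole state space. In dominated irreducible models we also obtain uniqueness and a verification theorem. If in addition the transition law is continuous in the action in total variation, as it is in denumerable models, the whole family of relative discounted values converges in measure.

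These estimates cannot be improved. The displayed bound is attained. Moreover, every countable union of compact null sets in a compact interval is, within that interval, exactly the set of risk factors for which the DPE of some irreducible denumerable model with norm-like cost is unsolvable.

The closest result known to us concerns a single irreducible denumerable chain. Balaji and Meyn [BM1] solve its multiplicative Poisson equation below the critical value of the parameter. The connection between a finite slope of the growth rate and positive recurrence of the twisted chain goes back to that work and to Vere-Jones [V], and our set $\mathcal E$ is a controlled version of $R$-transience. For diffusions, recurrence of the twisted process is studied in [ABS]. In a control problem the growth rate need not be convex in $\theta$, and the optimal policy may sit at its own critical parameter for every $\theta$ in an interval (Remark 5.3). We use only monotonicity, in the manner of Struwe's monotonicity trick [St]. Where the optimal growth rate has a small enough slope, an entropy estimate of Donsker–Varadhan type produces an invariant probability for the maximizing player of the game, and this measure forces equality in the DPI.

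Section 2 contains the model and the assumptions. Section 3 studies the game and its worst-case dynamics. The main results are in Section 4, and their sharpness is proved in Section 5.

## 2. Preliminaries

**The Control Model.** The state space $S$ and the action space $A$ are Borel spaces. The set $\mathbf K\subset S\times A$ of admissible pairs is Borel, with nonempty sections $A(x)$. The transition law $\pi$ is a stochastic kernel on $S$ given $\mathbf K$, and the cost $c:\mathbf K\to[0,\infty)$ is Borel.

**Assumption A.1.** For each $x\in S$, the set $A(x)$ is compact, $c(x,\cdot)$ is lower semicontinuous (l.s.c.), and $\pi(B|x,\cdot)$ is continuous for every Borel set $B$.

Let $\Delta$ be the set of all randomized, history-dependent policies. Let $\mathbf F$ be the set of Borel maps with $f(x)\in A(x)$, identified with stationary policies. Put $C_n=\sum_{t<n}c(x_t,a_t)$ and, for $\theta>0$,

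$$J_\theta(x,\delta)=\limsup_{n\to\infty}\frac1{\theta n}\log E_x^\delta e^{\theta C_n},\qquad \rho(\theta)=\inf_{x\in S}\inf_{\delta\in\Delta}J_\theta(x,\delta),\qquad \lambda(\theta)=\theta\rho(\theta).$$

The parameter $\gamma$ of [HM2] is $1/\theta$. By Jensen's inequality, $\rho$ is nondecreasing.

For real $r$ let $p_r(B)=\sup\{\pi(B|x,a):c(x,a)\le r\}$, with $\sup\emptyset=0$, and define

$$c_\infty=\sup\{r:\ p_r(B_j)\to0\text{ whenever }B_j\downarrow\emptyset\}.$$

**Assumption A.2.** The set $\Theta=\{\theta>0:\rho(\theta)<c_\infty\}$ is not empty.

Thus $\Theta$ is an interval with left endpoint $0$. If $c_\infty=\infty$, it consists of all risk factors with finite optimal cost.

**Remark 2.1.** (a) Let $S=\{0,1,\dots\}$ and $\underline c=\liminf_{x\to\infty}\min_a c(x,a)$. For $r<\underline c$ the set $\{c\le r\}$ involves finitely many states, so Dini's theorem gives $c_\infty\ge\underline c$. In particular, $c_\infty=\infty$ for a norm-like cost, that is, when $\underline c=\infty$. If each $\pi(y|x,\cdot)$ is l.s.c., then $\pi(B|x,\cdot)$ and $\pi(S\setminus B|x,\cdot)$ are l.s.c., hence continuous. Therefore the assumptions of [HM2], with $\gamma=1$, imply A.1 and $(0,1]\subset\Theta$.

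(b) Let $x_{t+1}=F(x_t,a_t)+w_t$ in $\mathbb R^d$, with $F$ continuous and i.i.d. noise having a density. Then $\pi$ is continuous in total variation. If the sets $\{c\le r\}$ are compact, Dini's theorem gives $c_\infty=\infty$.

For Borel $h:S\to[0,\infty]$ write

$$Q_\theta h(x,a)=e^{\theta c(x,a)}\int h(y)\,\pi(dy|x,a),\qquad T_\theta h(x)=\inf_{a\in A(x)}Q_\theta h(x,a),$$

and $Q^f_\theta h(x)=Q_\theta h(x,f(x))$. Under A.1 the function $Q_\theta h(x,\cdot)$ is l.s.c., being an increasing limit of l.s.c. functions. Hence $T_\theta h$ is Borel and the infimum is attained by some $f\in\mathbf F$ [BrP]. We call such an $f$ a *minimizer* for $h$.

For $\theta\in\Theta$, let $\mathcal W_\theta$ be the set of Borel functions $h=e^W:S\to(0,\infty]$ that are not identically infinite, have $\inf h>0$, and satisfy

$$T_\theta h\le e^{\lambda(\theta)}h.\tag{DPI}$$

The equation of interest is

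$$T_\theta h= e^{\lambda(\theta)}h.\tag{DPE}$$

A nonempty Borel set $B$ is *$f$-absorbing* if $\pi(B|x,f(x))=1$ for all $x\in B$. If $\inf h>0$ and $Q^f_\theta h\le e^\ell h<\infty$ on such a set, iteration gives

$$E_x^fe^{\theta C_n}\le e^{n\ell}\,\frac{h(x)}{\inf h},\qquad x\in B.\tag{2.1}$$

We say that $f$ is *associated* with $h\in\mathcal W_\theta$ if $Q_\theta^fh\le e^{\lambda(\theta)}h$ on $S$. Minimizers are associated. If $f$ is associated with $h$, then $\{h<\infty\}$ is $f$-absorbing, and (2.1) shows that $J_\theta(\cdot,f)=\rho(\theta)$ on this set.

The next assumption is used only in Theorem 4.3.

**Assumption A.3.** There are probability measures $m$ and $\psi$ on $S$ such that

(i) $\pi(\cdot|x,a)\ll m$ for all $(x,a)\in\mathbf K$;

(ii) for every $f\in\mathbf F$, each $f$-absorbing set has $\psi$-measure one.

The model is called *irreducible* if one can take $\psi=m$. This covers denumerable models that are irreducible under each stationary policy, and Remark 2.1(b) with an everywhere positive density. In a denumerable model with a state $z$ accessible from all states under each stationary policy, A.3 holds with $\psi$ the unit mass at $z$.

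Finally, define

$$U_{\theta,\ell}(x)=\inf_{\delta\in\Delta}\sum_{n\ge0}e^{-n\ell}E_x^\delta e^{\theta C_n},\qquad U_\theta=U_{\theta,\lambda(\theta)},\qquad D(\theta)=\liminf_{s\downarrow0}\frac{\lambda(\theta)-\lambda(\theta-s)}{s},$$

and the two sets

$$\mathcal E=\{\theta\in\Theta:U_\theta(x)<\infty\text{ for some }x\},\qquad \mathcal D=\{\theta\in\Theta:D(\theta)\ge c_\infty\}.$$

Assumptions A.1 and A.2 are in force throughout Sections 3 and 4.

## 3. The Dynamic Game and Its Worst-Case Dynamics

We begin with two limit lemmas.

**Lemma 3.1.** *If $\theta_n\to\theta>0$ and $h_n\ge0$ are Borel, then $T_\theta(\liminf h_n)\le\liminf T_{\theta_n}h_n$. In particular, $T_\theta$ commutes with increasing limits.*

*Proof.* Fix $x$. Take a subsequence along which the lower limit on the right is attained and the minimizing actions converge to some $a$. Let $g_N=N\wedge\inf_{n\ge N}h_n$. By A.1, the lower limit is at least $Q_\theta g_N(x,a)$. Let $N\to\infty$. □

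**Lemma 3.2.** *Let $\theta_n\to\theta>0$, let $\beta_n\in(0,1]$ tend to $1$, and let $\ell_n\to\ell<\theta c_\infty$. Suppose that $h_n$ is Borel, $\inf h_n=1$, and*

$$T_{\theta_n}(h_n^{\beta_n})\le e^{\ell_n}h_n.$$

*Then $h=\liminf h_n$ is finite somewhere, $T_\theta h\le e^\ell h$, and $\ell\ge\lambda(\theta)$.*

*Proof.* For $t,L\ge1$ and $0<\beta\le1$,

$$0\le t\wedge L-t^\beta\wedge L\le L-L^\beta.\tag{3.1}$$

Hence $\liminf h_n^{\beta_n}=h$, and Lemma 3.1 gives $T_\theta h\le e^\ell h$.

Choose $x_n$ with $h_n(x_n)\le e^{1/n}$, and a minimizing action $a_n$ at $x_n$. Then

$$\theta_nc(x_n,a_n)+\log\int h_n^{\beta_n}\,d\pi(\cdot|x_n,a_n)\le\ell_n+1/n,$$

and both terms on the left are nonnegative. Fix $r\in(\ell/\theta,c_\infty)$. For large $n$ we have $c(x_n,a_n)\le r$ and, by Markov's inequality, the set $\{h_n^{\beta_n}\le2e^{\theta r}\}$ has $\pi(\cdot|x_n,a_n)$-measure at least $1/2$. The decreasing sets

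$$B_N=\bigcup_{n\ge N}\{h_n^{\beta_n}\le2e^{\theta r}\}$$

thus satisfy $p_r(B_N)\ge1/2$. Since $r<c_\infty$, their intersection is not empty, and $h$ is finite on it. The last assertion follows from (2.1). □

The following is a standard fact of negative dynamic programming [Sr].

**Lemma 3.3.** *The function $U_{\theta,\ell}$ is the least nonnegative Borel solution of $u\ge1+e^{-\ell}T_\theta u$, and it satisfies this relation with equality.*

*Proof.* Put $u_0=0$ and $u_{N+1}=1+e^{-\ell}T_\theta u_N$. By Lemma 3.1, $u_N$ increases to a solution $u$ of the equality, and $u$ lies below every nonnegative solution of the inequality. For any policy $\delta$, backward induction gives $u_N(x)\le\sum_{n<N}e^{-n\ell}E_x^\delta e^{\theta C_n}$. So $u\le U_{\theta,\ell}$. Iterating the equality along a minimizer for $u$ gives the reverse bound. □

In the game of [HM2], a second player selects the law $\nu$ of the next state and receives $\theta c(x,a)-I(\nu\|\pi(\cdot|x,a))$, where $I$ denotes relative entropy. With discount factor $\beta\in(0,1)$, the Isaacs equation takes the form

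$$e^{V_\beta}=T_\theta(e^{\beta V_\beta}).\tag{3.2}$$

We let $V_\beta$ be the increasing limit of the iterates of (3.2) started from zero. By Lemma 3.1 it solves (3.2), and it lies below every nonnegative supersolution. Write $v_\beta=\inf V_\beta$. The next lemma extends the existence theorem of [HM2] to our setting; compare [J] and [CS].

**Lemma 3.4.** *Let $\theta\in\Theta$. Then $v_\beta<\infty$ and $(1-\beta)v_\beta\to\lambda(\theta)$ as $\beta\uparrow1$. With $h_\beta=e^{V_\beta-v_\beta}$, we have $\liminf h_{\beta_n}\in\mathcal W_\theta$ for every sequence $\beta_n\uparrow1$. Moreover, $V_\beta$ is finite wherever some element of $\mathcal W_\theta$ is finite.*

*Proof.* Suppose that $u\ge1$, $\ell\ge0$ and $T_\theta u\le e^\ell u$. Then $\ell/(1-\beta)+\log u$ is a supersolution of (3.2), so

$$V_\beta\le\frac{\ell}{1-\beta}+\log u.$$

This proves the last assertion. For $\ell>\lambda(\theta)$ we may take $u=U_{\theta,\ell}$, which is finite somewhere by the definition of $\lambda(\theta)$. Hence $v_\beta<\infty$ and $\limsup(1-\beta)v_\beta\le\lambda(\theta)$. Since $T_\theta(h_\beta^\beta)=e^{(1-\beta)v_\beta}h_\beta$, Lemma 3.2 gives the remaining statements. □

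We now come to the estimate on which the paper rests. It says that, for $\theta\notin\mathcal D$, the best reply of the second player has a steady state, in which that player earns exactly $\lambda(\theta)$.

**Theorem 3.5.** *Let $\theta\in\Theta\setminus\mathcal D$, let $f$ be associated with $h\in\mathcal W_\theta$, and let $B\subset\{h<\infty\}$ be $f$-absorbing. Write $P(dy|x)=\pi(dy|x,f(x))$ and $c(x)=c(x,f(x))$. Then the kernel*

$$\xi(dy|x)=\frac{h(y)P(dy|x)}{Ph(x)},\qquad x\in B,$$

*has an invariant probability $\mu$ on $B$ such that $\int c\,d\mu<\infty$,*

$$Q_\theta^fh=e^{\lambda(\theta)}h\quad\mu\text{-a.e.},$$

*and*

$$\int\big[\theta c(x)-I(\xi(\cdot|x)\|P(\cdot|x))\big]\,\mu(dx)=\lambda(\theta).\tag{3.3}$$

*Proof.* Write $\lambda=\lambda(\theta)$, and normalize $h=e^W$ so that $W\ge0$. On $B$ define the defect

$$d(x)=\lambda+W(x)-\theta c(x)-\log Ph(x)\in[0,\infty).$$

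Fix $z\in B$ and numbers $D(\theta)<r'<r<c_\infty$. There is a sequence of values $s\downarrow0$ in $(0,\theta)$ along which

$$\lambda-\lambda(\theta-s)+2s^2\le sr'.$$

*Step 1. An entropy bound.* Fix such an $s$, and let $Z_n=E_z^fe^{(\theta-s)C_n}$. By (2.1), $1\le Z_n<\infty$. Since $\limsup n^{-1}\log Z_n\ge\lambda(\theta-s)$, we can choose $n\ge1/s$ with

$$W(z)\le ns^2,\qquad \log Z_n\ge n\lambda(\theta-s)-ns^2.$$

Let $\mathbb P$ and $\mathbb P^\xi$ be the laws of $(x_0,\dots,x_n)$, started at $z$, under the kernels $P$ and $\xi$. Define $d\hat{\mathbb P}=Z_n^{-1}e^{(\theta-s)C_n}d\mathbb P$, with expectation $\hat E$. By the definition of $d$,

$$\log\frac{d\mathbb P^\xi}{d\mathbb P}=\theta C_n-n\lambda+\sum_{t<n}d(x_t)+W(x_n)-W(z).$$

Therefore

$$\log\frac{d\hat{\mathbb P}}{d\mathbb P^\xi}=n\lambda-\log Z_n+W(z)-sC_n-\sum_{t<n}d(x_t)-W(x_n).$$

The right-hand side is bounded above, and its $\hat E$-expectation is a relative entropy, hence nonnegative. Using $W\ge0$ and the choice of $n$, we obtain

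$$I(\hat{\mathbb P}\|\mathbb P^\xi)+s\hat EC_n+\hat E\sum_{t<n}d(x_t)\le nsr'.\tag{3.4}$$

It follows that

$$I(\hat{\mathbb P}\|\mathbb P)=(\theta-s)\hat EC_n-\log Z_n\le n\theta r'.\tag{3.5}$$

*Step 2. Occupation measures.* For Borel $G\subset B$ put

$$\mu_s(G)=\frac1n\sum_{t<n}\hat{\mathbb P}(x_t\in G),\qquad \nu_s(G)=\frac1n\sum_{t<n}\hat{\mathbb P}\big(c(x_t)\le r,\ x_{t+1}\in G\big).$$

By (3.4) and Markov's inequality,

$$\mu_s(c)\le r',\qquad\mu_s(d)\le sr',\qquad\nu_s(B)\ge1-r'/r.\tag{3.6}$$

Also $\nu_s(G)\le\mu_s(G)+s$.

Let $\eta_t$ be the conditional law of $x_{t+1}$ given $x_0,\dots,x_t$ under $\hat{\mathbb P}$. By the chain rule (Lemma A.1), (3.4) bounds the average over $t<n$ of $\hat EI(\eta_t\|\xi(\cdot|x_t))$ by $sr'$. Pinsker's and Jensen's inequalities then give, for Borel $0\le g\le1$,

$$|\mu_s(g)-\mu_s(\xi g)|\le s+\sqrt{sr'/2}.\tag{3.7}$$

The variational inequality of Lemma A.1, applied to $L\mathbf 1_G$ with $L>0$, gives

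$$L\eta_t(G)\le I(\eta_t\|P(\cdot|x_t))+e^LP(G|x_t).$$

Multiply by the indicator of $\{c(x_t)\le r\}$, take expectations, and average over $t$. The chain rule and (3.5) yield

$$\nu_s(G)\le\frac{\theta r'+e^Lp_r(G)}{L}.\tag{3.8}$$

*Step 3. The limit.* Let $\bar\mu$ and $\nu$ be the setwise limits of $\mu_s$ and $\nu_s$ along a free ultrafilter on our sequence. They are finitely additive, $\nu\le\bar\mu$, and $\nu(B)>0$. If $G_j\downarrow\emptyset$, then (3.8) gives $\limsup_j\nu(G_j)\le\theta r'/L$ for every $L$. So $\nu$ is countably additive.

The countably additive part $\mu$ of $\bar\mu$ (Lemma A.2) dominates $\nu$, and is therefore nonzero. By (3.7), $\bar\mu(\xi g)=\bar\mu(g)$ for all bounded Borel $g$. Lemma A.2 gives $\mu\xi\le\mu$, and equality holds because the two measures have the same mass. By (3.6), $\mu(d\wedge1)=0$ and $\mu(c\wedge L)\le r'$ for all $L$. After normalization, $\mu$ has all the stated properties except possibly (3.3).

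*Step 4. The payoff.* Let $\Gamma(dx,dy)=\mu(dx)\xi(dy|x)$. Since $d=0$ $\mu$-a.e.,

$$\log\frac{d\xi(\cdot|x)}{dP(\cdot|x)}(y)=W(y)-W(x)+\theta c(x)-\lambda\qquad\Gamma\text{-a.e.}\tag{3.9}$$

The negative part of the left-hand side has integral at most $1/e$. Hence $(W(y)-W(x))^-$ is $\Gamma$-integrable. By invariance, $W(y)\wedge L-W(x)\wedge L$ has integral zero. Its positive and negative parts increase, as $L\to\infty$, to those of $W(y)-W(x)$. Thus $W(y)-W(x)$ is integrable with integral zero, and integrating (3.9) gives (3.3). □

Equality in the DPI holds under the condition $\theta\notin\mathcal E$, which Theorem 4.1 will show to be weaker.

**Lemma 3.6.** *Let $\theta\in\Theta\setminus\mathcal E$, and let $f$ be associated with $h\in\mathcal W_\theta$. Then $Q_\theta^fh=e^{\lambda(\theta)}h$ on some $f$-absorbing subset of $\{h<\infty\}$.*

*Proof.* Keep the notation $P$, $c$, $\lambda$ above. On $B=\{h<\infty\}$ consider the kernel $R=e^{-\lambda}Q_\theta^f$. Fix $z\in B$. For $t\in(0,1)$, the measure $\sum_nt^nR^n(z,\cdot)$ is finite by (2.1). Its normalization $\mu_t$ satisfies $\mu_tR\le\mu_t/t$. In particular,

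$$\int e^{\theta c}\,d\mu_t\le e^\lambda/t.$$

Fix $r\in(\rho(\theta),c_\infty)$, and put

$$\nu_t(G)=e^{-\lambda}\int_{\{c\le r\}}P(G|x)\,\mu_t(dx).$$

Then

$$\nu_t\le\mu_t/t,\qquad \nu_t(G)\le p_r(G),\qquad\nu_t(B)\ge e^{-\lambda}(1-e^{\lambda-\theta r}/t).$$

Take ultrafilter limits along a sequence $t\uparrow1$. The limit of $\nu_t$ is countably additive, nonzero, and dominated by the limit of $\mu_t$. Lemma A.2 therefore provides a nonzero finite measure $\mu$ on $B$ with $\mu R\le\mu$. Thus $R$ is a positive contraction of $L^1(\mu)$.

Let $b=(h-Rh)\wedge1$. Everywhere on $B$,

$$\sum_nR^nb\le h<\infty,\qquad \sum_nR^n1\ge U_\theta=\infty.$$

For $\varepsilon>0$, the partial sums of $\sum_n R^n(\varepsilon-b)$ thus tend to $+\infty$ everywhere on $B$. Lemma A.3 gives $\int b\,d\mu\le\varepsilon\mu(B)$. Hence $b=0$ $\mu$-a.e.

Put $B_0=\{x\in B:b(x)=0\}$ and $B_{j+1}=\{x\in B_j:P(B_j|x)=1\}$. Since $\mu R\le\mu$, each $B_j$ has full $\mu$-measure. Their intersection is the required set. □

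## 4. The Risk-Sensitive Dynamic Programming Equation

We first estimate the size of the exceptional set.

**Theorem 4.1.** *Under Assumptions A.1 and A.2 the following hold.*

(a) $\mathcal E\subset\mathcal D$.

(b) *If $c_\infty<\infty$, then for $\theta_1<\theta_2$ in $\Theta$,*

$$\int_{\mathcal D\cap[\theta_1,\theta_2]}\frac{d\theta}\theta\le\log\frac{c_\infty-\rho(\theta_1)}{c_\infty-\rho(\theta_2)}.\tag{4.1}$$

(c) *If $c_\infty=\infty$, then $\mathcal D$ is Lebesgue null, and $\mathcal E$ is contained in a countable union of compact null sets. In particular, $\mathcal E$ is meager.*

*Proof.* (a) Let $\theta\in\mathcal E$. By Lemma 3.3, $U_\theta\in\mathcal W_\theta$, and the DPI for $U_\theta$ is strict wherever this function is finite. If $\theta\notin\mathcal D$, this contradicts Theorem 3.5 applied with a minimizer for $U_\theta$.

(b) The nondecreasing function $\rho$ has a finite derivative almost everywhere in $\Theta$, and at such points $D(\theta)=\rho(\theta)+\theta\rho'(\theta)$. Thus $\mathcal D$ is Lebesgue measurable. The function $\phi=-\log(c_\infty-\rho)$ is nondecreasing, and almost everywhere on $\mathcal D$,

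$$\phi'(\theta)=\frac{\rho'(\theta)}{c_\infty-\rho(\theta)}\ge\frac1\theta.$$

Now use $\int_{\theta_1}^{\theta_2}\phi'\le\phi(\theta_2)-\phi(\theta_1)$.

(c) Since $D<\infty$ almost everywhere, $\mathcal D$ is null. Let $\mathcal E_j=\{\theta\in\Theta:\inf U_\theta\le j\}$. Suppose that $\theta_n\in\mathcal E_j$ converge to a point $\theta\in\Theta$ at which $\lambda$ is continuous. Lemma 3.2, applied to $U_{\theta_n}/\inf U_{\theta_n}$, shows that $u=\liminf U_{\theta_n}$ is finite somewhere. By Lemma 3.1,

$$u\ge1+e^{-\lambda(\theta)}T_\theta u.$$

Hence $U_\theta\le u$ by Lemma 3.3, and $\theta\in\mathcal E$.

The monotone function $\lambda$ has countably many discontinuities. So for each compact interval $K\subset\Theta$, the closure of $\mathcal E_j\cap K$ lies in the union of $\mathcal E$ and a countable set, and is null. Countably many of these closures cover $\mathcal E$. □

The closure argument in (c) does not use $c_\infty=\infty$. It shows that $\mathcal E$ always differs from an $F_\sigma$ set by a countable set, and so is Borel.

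The next result involves no irreducibility or recurrence hypothesis.

**Theorem 4.2.** *Let Assumptions A.1 and A.2 hold, and let $\theta\in\Theta$.*

(a) *If $\theta\notin\mathcal E$, then every $h\in\mathcal W_\theta$ satisfies the DPE on a subset of $\{h<\infty\}$ that is absorbing for a minimizer. Consequently, some element of $\mathcal W_\theta$ satisfies the DPE at every state where it is finite. If $\theta\in\mathcal E$, some element of $\mathcal W_\theta$ satisfies the DPI strictly at every state where it is finite.*

(b) *If $\theta\notin\mathcal E$, $S=\{0,1,\dots\}$ and $\rho(\theta)<\underline c$, then some element of $\mathcal W_\theta$ satisfies the DPE at every state.*

*Proof.* (a) Apply Lemma 3.6 to a minimizer $f$ for $h$, and call the resulting absorbing set $C$. The set $\mathcal W_\theta$ is not empty, by Lemma 3.4. Let $\tilde h=h$ on $C$ and $\tilde h=\infty$ elsewhere. On $C$,

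$$e^{\lambda(\theta)}h=T_\theta h\le T_\theta\tilde h\le Q_\theta^f\tilde h=Q^f_\theta h=e^{\lambda(\theta)}h.$$

Thus $\tilde h$ belongs to $\mathcal W_\theta$ and has the stated property. For $\theta\in\mathcal E$, take $U_\theta$.

(b) Write $\lambda=\lambda(\theta)$ and $T=e^{-\lambda}T_\theta$. Fix $r\in(\rho(\theta),\underline c)$, and let $G$ be the finite set $\{x:\min_ac(x,a)\le r\}$. If $f$ is associated with $h\in\mathcal W_\theta$, every $f$-absorbing subset of $\{h<\infty\}$ meets $G$; otherwise the average cost on it would be at least $r$. Also,

$$Th\ge e^{\theta r-\lambda}\inf h\quad\text{off }G,\qquad e^{\theta r-\lambda}>1,\tag{4.2}$$

for every positive $h$. We reduce the equation to $G$.

For $g\in(0,\infty]^G$, start from the function equal to $g$ on $G$ and to $\min g$ off $G$. Apply $T$ repeatedly off $G$, keeping the values on $G$ fixed. By (4.2) the iterates increase. Their limit $\Psi g$ satisfies $\Psi g=T\Psi g$ off $G$. It is the least function $h\ge\min g$ with $h=g$ on $G$ and $h\ge Th$ off $G$. Put

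$$\Phi g=(T\Psi g)|_G.$$

Then $\Phi g\ge e^{-\lambda}\min g$. The map $\Phi$ is order preserving and positively homogeneous, and it commutes with increasing limits by Lemma 3.1.

It follows, as in [BNS], that $\Phi$ is continuous on $(0,\infty]^G$. Indeed, if $g_n\to g$, then $\inf_{k\ge n}g_k\uparrow g$, and for each $\varepsilon>0$ we have $g_n\le(1+\varepsilon)g$ for large $n$.

Take $\bar h\in\mathcal W_\theta$ with $\bar h\ge1$, and let $\bar g=\bar h|_G$. By (4.2), $\inf\bar h=\min\bar g<\infty$. Hence $\Psi\bar g\le\bar h$ and $\Phi\bar g\le\bar g$.

For $\beta\in(0,1)$, the order-preserving map $g\mapsto\Phi(g^\beta)$ does not decrease the constant $e^{-\lambda/(1-\beta)}$ and does not increase $\bar g$. Its iterates from that constant increase to a fixed point $g_\beta\le\bar g$. With $k_\beta=\min g_\beta$, we get

$$\Phi\big((g_\beta/k_\beta)^\beta\big)=k_\beta^{1-\beta}\,g_\beta/k_\beta,\qquad e^{-\lambda}\le k_\beta^{1-\beta}\le(\min\bar g)^{1-\beta}.$$

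Passing to the limit along a suitable sequence $\beta\uparrow1$, we find $g\in[1,\infty]^G$ with $\min g=1$ and $\kappa\in[e^{-\lambda},1]$ such that $\Phi g=\kappa g$.

The function $h=\Psi g$ satisfies $Th=h$ off $G$ and $Th=\kappa h$ on $G$. So $h\in\mathcal W_\theta$. By (a), $Th=h<\infty$ on an absorbing set, and this set meets $G$. Therefore $\kappa=1$. □

Under A.3 we obtain the conclusions that [BP] derives, for denumerable models, from a Lyapunov condition. We also obtain convergence of the discounted approximations.

**Theorem 4.3.** *Let Assumptions A.1–A.3 hold, and let $\theta\in\Theta\setminus\mathcal E$.*

(a) *There is $h^*=e^{W^*}\in\mathcal W_\theta$, finite $\psi$-a.e., that satisfies the DPE at every state.*

(b) *For each $h\in\mathcal W_\theta$ there is $t\in(0,\infty)$ such that $h\ge th^*$ everywhere, with equality $\psi$-a.e. If the model is irreducible, the solutions of the DPE in $\mathcal W_\theta$ are exactly the positive multiples of $h^*$.*

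(c) *If $f\in\mathbf F$ and $J_\theta(x,f)=\rho(\theta)$ for some $x$, then $Q^f_\theta h^*=T_\theta h^*$ $\psi$-a.e. If the model is irreducible, this equality conversely implies $J_\theta(\cdot,f)=\rho(\theta)$ $m$-a.e.*

(d) *If $\pi(\cdot|x,a)$ is continuous in $a$ in total variation for each $x$, then, as $\beta\uparrow1$,*

$$V_\beta(x)-V_\beta(y)\longrightarrow W^*(x)-W^*(y)\quad\text{in }\psi\otimes\psi\text{-measure}.$$

*Proof.* Write $\lambda=\lambda(\theta)$, $T=e^{-\lambda}T_\theta$, $Q=e^{-\lambda}Q_\theta$ and $\mathcal W=\mathcal W_\theta$. By Lemma 3.6 and A.3,

$$Th=h<\infty\quad\psi\text{-a.e., for every }h\in\mathcal W.\tag{4.3}$$

We first show that any $h_1,h_2\in\mathcal W$ are proportional $\psi$-a.e. Let $f_1,f_2$ be their minimizers. For $t>0$ put $h=h_1\wedge th_2$ and $G=\{h_1\le th_2\}$. Let $f=f_1$ on $G$ and $f=f_2$ elsewhere. Then $h\in\mathcal W$ and $f$ is associated with $h$. Let $C$ be the absorbing set given by Lemma 3.6. For $x\in C\cap G$,

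$$h(x)=Q^fh(x)\le Q^fh_1(x)\le h_1(x)=h(x)<\infty.$$

So $h=h_1$ almost surely under $\pi(\cdot|x,f(x))$, which means $\pi(G|x,f(x))=1$. Thus $C\cap G$ is either empty or $f$-absorbing. As $\psi(C)=1$, we get $\psi(G)\in\{0,1\}$. This holds for all $t$, so $h_1/h_2$ is constant $\psi$-a.e.

(a) and (b). Fix $h_0\in\mathcal W$, and let $\mathcal W^0=\{h\in\mathcal W:h=h_0\ \psi\text{-a.e.}\}$. This family is bounded away from zero uniformly. Otherwise there would be $h_n\in\mathcal W^0$ with $\inf h_n\to0$. Lemma 3.2, applied to $h_n/\inf h_n$, would then give an element of $\mathcal W$ that is infinite $\psi$-a.e., contrary to (4.3).

It follows that $\mathcal W^0$ is closed under countable infima. By monotonicity and (4.3), it is also mapped into itself by $T$. Taking the infimum of a minimizing sequence, we find $h_*\in\mathcal W^0$ that minimizes $\int\arctan h\,dm$. Then $h_*\le h$ $m$-a.e. for every $h\in\mathcal W^0$.

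Put $h^*=Th_*$. Since $h^*\in\mathcal W^0$ and $h^*\le h_*$, these two functions agree $m$-a.e. By A.3(i), $Th^*=Th_*=h^*$ everywhere. For $h\in\mathcal W^0$ we have

$$h\ge Th\ge Th_*=h^*.$$

If $\psi=m$ and $h\in\mathcal W^0$ solves the DPE, then $h=Th=Th^*=h^*$. Every element of $\mathcal W$ is a multiple of an element of $\mathcal W^0$, so (a) and (b) follow.

(c) Consider the model in which $f(x)$ is the only action at $x$. Its optimal cost is $\rho(\theta)$, and its level $c_\infty$ is no smaller than the original one. Lemma 3.4 for this model gives $h\in\mathcal W$ with $Q^fh\le h$. Rescale so that $h\in\mathcal W^0$. Then, $\psi$-a.e.,

$$h^*=Th^*\le Q^fh^*\le Q^fh\le h=h^*.$$

Conversely, let $\psi=m$ and suppose that $\{Q^fh^*=h^*<\infty\}$ has full $m$-measure. This set is $f$-absorbing by A.3(i), and (2.1) applies on it.

(d) Sets of full $m$-measure are absorbing, so $\psi\ll m$. By Lemma 3.4, $V_\beta$ is finite $\psi$-a.e. Let $\beta_n\uparrow1$ and $h_n=h_{\beta_n}$. Pass to a subsequence along which $h_n\wedge L$ converges weak* in $L^\infty(m)$ to some $g_L$, for every integer $L\ge1$. Along this subsequence let $h=\liminf h_n\in\mathcal W$. By Fatou's lemma we can choose Borel versions, nondecreasing in $L$, with $h\wedge L\le g_L\le L$. Put $g=\sup_L g_L\ge h$.

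Fix $x$. Take a further subsequence along which $h_n(x)\to h(x)$ and the actions minimizing $Q(h_n^{\beta_n})(x,\cdot)$ converge to some $a$. Use (3.2), (3.1), continuity in total variation and $\pi(\cdot|x,a)\ll m$. We obtain $h(x)\ge Qg_L(x,a)$ for all $L$. Hence

$$Tg\le h\le g\quad\text{on }S.$$

In particular $g$ is not identically infinite, so $g\in\mathcal W$. By (4.3), $g=h$ $\psi$-a.e. Consequently $g_L=h\wedge L$ $\psi$-a.e., and

$$\int h_n\wedge L\,d\psi\to\int h\wedge L\,d\psi.$$

Since $(h\wedge L-h_n\wedge L)^+\to0$ boundedly, $h_n\wedge L\to h\wedge L$ in $L^1(\psi)$. Thus $h_n\to h$ in $\psi$-measure, and $h$ is a multiple of $h^*$ $\psi$-a.e. Every sequence $\beta_n\uparrow1$ therefore has a subsequence along which the asserted convergence holds, and this proves (d). □

We record what these theorems give in the setting of [HM2].

**Corollary 4.4.** *Let $S=\{0,1,\dots\}$, let A.1 hold, and suppose that $J_1(z,\bar f)=\bar\rho<\underline c$ for some $z\in S$ and $\bar f\in\mathbf F$. There is a Borel set $\Gamma_0\subset[1,\infty)$ with*

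$$\int_{\Gamma_0}\frac{d\gamma}\gamma\le\log\frac{\underline c}{\underline c-\bar\rho},$$

*the right-hand side being zero if $\underline c=\infty$, for which the following holds. For every $\gamma\in[1,\infty)\setminus\Gamma_0$, the equation*

$$e^{\rho(1/\gamma)/\gamma+W(x)}=\min_{a\in A(x)}\Big\{e^{c(x,a)/\gamma}\sum_y e^{W(y)}\pi(y|x,a)\Big\},\qquad x\in S,$$

*has a solution $W$ that is bounded below and not identically $+\infty$.*

*If every stationary policy is irreducible, this solution is finite and unique up to an additive constant. In that case the optimal stationary policies are exactly the minimizers, and $V_\beta-V_\beta(0)\to W-W(0)$ pointwise as $\beta\uparrow1$.*

*Proof.* Take $\Gamma_0=\{\gamma\ge1:1/\gamma\in\mathcal E\}$. For $\theta\le1$ we have $0\le\rho(\theta)\le\bar\rho<\underline c\le c_\infty$. Apply Theorem 4.1 with $\theta_2=1$ and $\theta_1\downarrow0$, and then Theorems 4.2(b) and 4.3. Continuity in total variation follows from Scheffé's lemma. □

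## 5. Sharpness

We do not claim that the DPE is unsolvable for every $\theta\in\mathcal E$. In the two models below, however, it is unsolvable at the exceptional risk factors under consideration. The first shows that (4.1) can be an equality. A related failure of the equation for bounded costs appears in [C].

**Example 5.1.** Let $S=\{0,1,\dots\}$, with a single action. Put $c(0)=0$, and for $x\ge1$ put $c(x)=1$ and $\pi(x-1|x)=1$. Let $\pi(n|0)=q_n$, where $q_n=e^{-n}/(4n^2)$ for $n\ge1$ and $q_0=1-\sum_{n\ge1}q_n$. Here $c_\infty=\underline c=1$.

Let $\theta\ge2$. Since $\sum_nq_ne^n<3/2<e^{\theta-1}$, the function $h(x)=e^x$ satisfies $T_\theta h\le e^{\theta-1}h$, with strict inequality at $0$. So $\lambda(\theta)\le\theta-1$ and $\theta\in\Theta$.

Any $h\in\mathcal W_\theta$ is finite at $0$ and satisfies $h(n)\ge e^{(\theta-\lambda(\theta))n}h(0)$. Finiteness of $\sum_n q_nh(n)$ then forces $\lambda(\theta)\ge\theta-1$. Thus $\rho(\theta)=1-1/\theta$.

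A solution of the DPE would be a multiple of $e^x$, which fails at $0$. Hence $[2,\infty)\subset\mathcal E$ by Theorem 4.2(b). For $2\le\theta_1<\theta_2$, both sides of (4.1) equal $\log(\theta_2/\theta_1)$.

The second construction is a converse to Theorem 4.1(c).

**Theorem 5.2.** *Let $K=[\theta_0,\theta_1]\subset(0,\infty)$, and let $N\subset K$ be a countable union of compact null sets. There is a denumerable model that satisfies A.1, has a norm-like cost, and is irreducible under every stationary policy, for which $K\subset\Theta$ and $\mathcal E\cap K=N$. For $\theta\in N$, the equation $T_\theta h=e^\ell h$ has no finite positive solution for any real $\ell$.*

*Proof.* Adding a constant to $c$ adds $\theta$ times that constant to $\lambda(\theta)$ and leaves $\mathcal W_\theta$ and $U_\theta$ unchanged. So it is enough to construct a model whose cost is bounded below.

Write $N=\bigcup_k F_k$, with $F_k$ increasing compact null sets. Choose $1\ge\eta_1>\eta_2>\cdots\downarrow0$ so that the open $\eta_k$-neighborhood $O_k$ of $F_k$ has measure at most $2^{-k}/k$. On $K$ define the continuous nonpositive function

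$$g(\theta)=-\int_\theta^{\theta_1}\Big(3+\sum_kk\mathbf 1_{O_k}(t)\Big)dt.$$

If $a,\theta\in K$ and $s=a-\theta>0$, then

$$g(a)-g(\theta)\ge3s,\qquad\text{and}\qquad g(a)-g(\theta)\ge(j+3)s\ \text{ if }a\in F_j,\ s<\eta_j.\tag{5.1}$$

For $j\ge1$ choose integers $\tau_j\ge\max(2,j^2)$ with

$$2^{-j}\tau_j^{-1}e^{\tau_j\eta_{j+1}}\ge e.$$

Put $q_j=\kappa2^{-j}/\tau_j$, where $\kappa\ge2$ is chosen so that $\sum q_j=1$. Then $\sum q_j\tau_j=\kappa$ and $\sum jq_j\tau_j=2\kappa$.

The states are $0$ and the pairs $(j,i)$ with $1\le i<\tau_j$. The $j$th loop is traversed deterministically:

$$(j,1)\to(j,2)\to\cdots\to(j,\tau_j-1)\to0.$$

Each state $(j,i)$ has cost $j\tau_j/(\tau_j-1)\ge j$, so the cost is norm-like. The only decision is made at $0$, from the compact set

$$A(0)=(K\times\{0\})\cup\bigcup_k(F_k\times\{\eta_k\}).$$

Let $Z(a)=\sum_jq_je^{\tau_j(g(a)-aj)}$, a continuous function with values in $(0,1]$. Under the action $(a,\eta)$,

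$$\pi\big((j,1)\,|\,0,(a,\eta)\big)=\frac{q_je^{\tau_j(g(a)-aj)}}{Z(a)},\qquad c(0,(a,\eta))=b(a,\eta):=\frac{\log Z(a)-\eta}{a}\le0.$$

Assumption A.1 and irreducibility are immediate.

Fix $\theta\in K$. For real $\ell$ put

$$w(\ell;a,\eta)=e^{-\eta+(\theta-a)b(a,\eta)}\sum_jq_j\exp\big\{\tau_j[g(a)-\ell-(a-\theta)j]\big\},$$

and let $w_*(\ell)$ be its minimum over $A(0)$, attained by lower semicontinuity. If $h>0$ satisfies $T_\theta h\le e^\ell h$ on the loops, substitution along them gives

$$e^{-\ell}T_\theta h(0)\ge w_*(\ell)h(0),\tag{5.2}$$

with equality if the equation holds on the loops. The function determined by $h(0)=1$ and the equation on the loops is bounded away from zero, because $\theta j\ge\ell$ for all large $j$.

Every absorbing set contains $0$. Hence the inequality with constant $\ell$ has a solution that is bounded away from zero and finite somewhere if and only if $w_*(\ell)\le1$. The equation has a finite positive solution if and only if $w_*(\ell)=1$. We evaluate $w$ in three cases.

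If $a<\theta$, then $w(\ell;a,\eta)=\infty$ for all $\ell$, because $q_je^{\varepsilon\tau_j}\to\infty$ for every $\varepsilon>0$.

If $a=\theta$, then $w(g(\theta);a,\eta)=e^{-\eta}$, and $w(\ell;a,\eta)=\infty$ for $\ell<g(\theta)$.

If $s=a-\theta>0$, we claim that $w(g(\theta);a,\eta)>1$. Since $(\theta-a)b\ge0$, it suffices to show that the sum over $j$ exceeds $e^\eta$. By Jensen's inequality and (5.1), the sum is at least

$$\exp\{\kappa(g(a)-g(\theta)-2s)\}\ge e^{2s}.$$

This settles the case $s\ge\eta$. Otherwise $s<\eta=\eta_k$ for some $k$, and $a\in F_k$. Choose $j\ge k$ with $\eta_{j+1}\le s<\eta_j$. By (5.1), the $j$th term alone is at least $q_je^{\tau_j\eta_{j+1}}\ge2e>e^\eta$.

Since $w$ is strictly decreasing in $\ell$ where it is finite, we conclude that

$$w_*(\ell)>1\ \text{ for }\ell<g(\theta),\qquad w_*(\ell)<1\ \text{ for }\ell>g(\theta).$$

Moreover, $w_*(g(\theta))<1$ if $\theta\in N$, and $w_*(g(\theta))=1$ if $\theta\notin N$. By (2.1) and Lemma 3.4, $\theta\in\Theta$ and $\lambda(\theta)=g(\theta)$.

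If $\theta\in N$, no $\ell$ has $w_*(\ell)=1$. So the equation has no finite positive solution, and $\theta\in\mathcal E$ by Theorem 4.3(a). If $\theta\notin N$, then Lemma 3.3 and (5.2) give $U_\theta(0)\ge1+U_\theta(0)$. Thus $U_\theta(0)=\infty$. The set where $U_\theta$ is finite is either empty or absorbing, so it is empty, and $\theta\notin\mathcal E$. □

**Remark 5.3.** For $\theta\in K\setminus N$, the only action with $w(g(\theta);a,\eta)=1$ is $(\theta,0)$. By Theorem 4.3(c), it defines the only optimal stationary policy. This policy has infinite average cost at every risk factor larger than $\theta$, as one sees by considering the $j$th loop at time $\tau_j$. Taking $N=\emptyset$, we obtain a model in which the DPE holds throughout an interval although the optimal policy never has any exponential moment to spare.

## Appendix

We collect the classical results used in Section 3. The first can be found in [DE].

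**Lemma A.1.** *Let $\eta$ and $\nu$ be probability measures on a Borel space.*

(i) *For bounded Borel $g$, $\int g\,d\eta\le I(\eta\|\nu)+\log\int e^g\,d\nu$.*

(ii) *For Borel $0\le g\le1$, $|\eta(g)-\nu(g)|\le\sqrt{I(\eta\|\nu)/2}$.*

(iii) *Suppose that $\eta$ and $\nu$ are laws of $(x_0,\dots,x_n)$ with the same initial state, and let $\eta_t,\nu_t$ be the conditional laws of $x_{t+1}$ given $x_0,\dots,x_t$. Then $I(\eta\|\nu)=\sum_{t<n}\int I(\eta_t\|\nu_t)\,d\eta$.*

**Lemma A.2.** *Let $\bar\mu$ be a finitely additive probability on the Borel sets of a Borel space. Among the countably additive measures dominated by $\bar\mu$ there is a largest one, $\mu$. If $R$ is a nonnegative kernel such that $\bar\mu((Rg)\wedge L)\le\bar\mu(g)$ for all bounded Borel $g\ge0$ and all $L>0$, then $\mu R\le\mu$.*

*Proof.* The first statement is the Yosida–Hewitt decomposition [YH]. For the second,

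$$\mu(Rg)=\sup_L\mu((Rg)\wedge L)\le\bar\mu(g).$$

So $\mu R$ is a countably additive measure dominated by $\bar\mu$, and hence by $\mu$. □

The last statement is Hopf's maximal ergodic theorem [K, Chapter 1].

**Lemma A.3.** *If $R$ is a positive linear contraction of $L^1(\mu)$ and $g\in L^1(\mu)$, then the integral of $g$ over the set $\{\sup_{N\ge1}\sum_{n<N}R^ng>0\}$ is nonnegative.*

## References

[ABS] Arapostathis A, Biswas A, Saha S (2019) Strict monotonicity of principal eigenvalues of elliptic operators in $\mathbb R^d$ and risk-sensitive control. J Math Pures Appl 124:169–219

[BB] Biswas A, Borkar VS (2023) Ergodic risk-sensitive control—a survey. arXiv:2301.00224

[BM1] Balaji S, Meyn SP (2000) Multiplicative ergodicity and large deviations for an irreducible Markov chain. Stochastic Process Appl 90:123–144

[BM2] Borkar VS, Meyn SP (2002) Risk-sensitive optimal control for Markov decision processes with monotone cost. Math Oper Res 27:192–209

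[BNS] Burbanks AD, Nussbaum RD, Sparrow CT (2003) Extension of order-preserving maps on a cone. Proc Roy Soc Edinburgh Sect A 133:35–59

[BP] Biswas A, Pradhan S (2022) Ergodic risk-sensitive control of Markov processes on countable state space revisited. ESAIM Control Optim Calc Var 28; arXiv:2104.04825

[BrP] Brown LD, Purves R (1973) Measurable selections of extrema. Ann Statist 1:902–912

[C] Cavazos-Cadena R (2010) Optimality equations and inequalities in a class of risk-sensitive average cost Markov decision chains. Math Methods Oper Res 71:47–84

[CS] Cavazos-Cadena R, Salem-Silva F (2010) The discounted method and equivalence of average criteria for risk-sensitive Markov decision processes on Borel spaces. Appl Math Optim 61:167–190

[CW] Chen X, Wei Q (2023) Risk-sensitive average optimality for discrete-time Markov decision processes. SIAM J Control Optim 61:72–104

[DE] Dupuis P, Ellis RS (1997) A Weak Convergence Approach to the Theory of Large Deviations. Wiley, New York

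[DS] Di Masi GB, Stettner Ł (1999) Risk-sensitive control of discrete-time Markov processes with infinite horizon. SIAM J Control Optim 38:61–78

[HM1] Hernández-Hernández D, Marcus SI (1996) Risk-sensitive control of Markov processes in countable state space. Systems Control Lett 29:147–155. Corrigendum (1998) 34:105–106

[HM2] Hernández-Hernández D, Marcus SI (1999) Existence of risk-sensitive optimal stationary policies for controlled Markov processes. Appl Math Optim 40:273–285

[J] Jaśkiewicz A (2007) Average optimality for risk-sensitive control with general state space. Ann Appl Probab 17:654–675

[K] Krengel U (1985) Ergodic Theorems. de Gruyter, Berlin

[Sr] Strauch RE (1966) Negative dynamic programming. Ann Math Statist 37:871–890

[St] Struwe M (1988) The existence of surfaces of constant mean curvature with free boundaries. Acta Math 160:19–64

[V] Vere-Jones D (1967) Ergodic properties of nonnegative matrices I. Pacific J Math 22:361–386

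[YH] Yosida K, Hewitt E (1952) Finitely additive measures. Trans Amer Math Soc 72:46–66
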